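# Comparing the Gauss–Newton Preconditioner with the Posterior Covariance in Infinite-Dimensional Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-informed Markov chain Monte Carlo (MCMC) methods need a preconditioner on their intrinsic subspace. The DILI algorithm uses the posterior covariance $K$. Lan's adaptive algorithm uses the surrogate $D=(I+\bar H)^{-1}$, where $\bar H$ is the posterior average of the prior-preconditioned Gauss–Newton Hessian. The two coincide for linear models. We ask whether any order relation between them survives for nonlinear models.

We show that one does, for Gaussian prior and noise and every forward map with one square-integrable derivative. Let $T$ be the prior mean of the trace of the Gauss–Newton Hessian. For data drawn from the model, $D\preceq(3+o(1))(\log T)\,K$ with probability tending to one as $T\to\infty$. The bound is uniform in the dimension and the number of observations, and it needs no convexity. It fails if $3$ is replaced by any number below $2$. On average over the data there is no loss: $\mathbb ED\preceq\mathbb EK$. This strengthens the van Trees inequality, and a companion bound strengthens Efroimovich's inequality for the expected information gain. We also obtain a step size at which the adaptive algorithm is guaranteed to accept half of its proposals in stationarity.

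## 1. Introduction

Function-space MCMC methods become much more efficient when their proposals reflect the geometry of the posterior [2, 3]. This geometry is usually read from the Gauss–Newton Hessian (GNH), which is positive semidefinite and needs only first derivatives of the forward map. The leading eigenvectors of its posterior average $\bar H$ span the global *likelihood-informed subspace (LIS)* [4].

On this subspace, *dimension-independent likelihood-informed MCMC (DILI)* [3] estimates the projected posterior covariance $K_r$ and uses it as a preconditioner. Lan [1] removes that estimation step by substituting $D_r=(I_r+\Lambda_r)^{-1}$, where $\Lambda_r$ holds the leading eigenvalues of $\bar H$. He bounds the distance between the two kinds of proposal in terms of the discrepancy between $D_r$ and $K_r$, and notes that it need not be small. The sign of the discrepancy matters. A preconditioner that is too small shortens the steps, whereas one that is too large in a single direction can cause almost every proposal to be rejected. This raises a question: *by how much can $D_r$ exceed $K_r$?*

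For linear models $D=K$, and the optimal low-rank approximations are known [5]. For nonlinear models and fixed data, the error bounds of [6, 7] use the Gram matrix of the log-likelihood gradient rather than $\bar H$. The Cramér–Rao inequality applied to the posterior [14] involves the full Hessian, including the residual term that Gauss–Newton discards.

The closest results involving only the GNH average over the data and use its *prior* mean. These are the van Trees inequality [9, 10], Efroimovich's entropic version [11, 12], and their descendants in data-free dimension reduction [8] and experimental design [13]. Weighted van Trees inequalities [10, 15] can be tighter, but they also bound only an average over the data. To our knowledge, no earlier result compares $K$ with $\bar H$ for a given data set and a general nonlinear model. The difficulty is that the worst direction depends on the data, so it may be aligned with the noise.

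In this paper we answer the question up to a constant factor. First, we prove that the posterior mean of the full Hessian is dominated by $I+\bar H$ up to a logarithm, in all directions at once. This gives the comparison of $D$ with $K$. Second, we show that the logarithm disappears on average, which improves the inequalities of van Trees and Efroimovich for this class of models. Third, we bound the acceptance rate of Lan's adaptive algorithm. Lastly, we show by examples that the logarithm, the direction of the comparison and the restriction on the likelihood are all needed.

Section 2 fixes the setting. Section 3 states the comparison theorems, and Section 4 applies them to sampling. Section 5 contains the examples and Section 6 a discussion. The longer proofs are in the appendix.

## 2. Review of Background

### 2.1 Bayesian Inverse Problems

We whiten both the parameter and the noise. The parameter $v=(v_i)$ is then a finite or infinite sequence whose prior $\mu_0$ is the product standard Gaussian measure. Operators act on $\mathbb X=\ell^2$, and $\preceq$ is the order of quadratic forms. For $z\in\mathbb X$, the sum $\langle z,v\rangle=\sum_i z_iv_i$ is understood in $L^2(\mu_0)$. For matrices and operators, $|\cdot|$ is the Hilbert–Schmidt norm. The model is

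$$Y=\mathcal G(V)+e,\qquad V\sim\mu_0,\qquad e\sim\mathcal N(0,I_m),$$

with $V$ and $e$ independent. The symbols $\mathbb P$ and $\mathbb E$ refer to this joint law. The Jacobian is $J=\nabla\mathcal G$ and the GNH is $H=J^*J$.

**Assumption 2.1.** The map $\mathcal G$ lies in $W^{1,2}(\mu_0;\mathbb R^m)$. That is, it is a limit of $C_b^\infty$ maps of finitely many coordinates in the norm $(\mathbb E|\mathcal G|^2+\mathbb E|J|^2)^{1/2}$. We write

$$T:=\mathbb E\operatorname{tr}H(V)=\mathbb E|J(V)|^2<\infty .$$

This is our only assumption on $\mathcal G$, and it is in force throughout. With $\Phi(v;y)=\frac12|y-\mathcal G(v)|^2$, the posterior is $\mu^y\propto e^{-\Phi}\mu_0$. Define

$$\bar H(y)=\mathrm E_{\mu^y}H,\qquad D(y)=(I+\bar H(y))^{-1},\qquad K(y)=\mathrm{Cov}_{\mu^y}[v].$$

The posterior score $s_z$ and the posterior Fisher information $F(y)$ are given by

$$s_z(v,y)=\langle z,v\rangle-\langle y-\mathcal G(v),J(v)z\rangle,\qquad \langle z,F(y)z\rangle=\mathrm E_{\mu^y}s_z^2 .$$

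Since $e^{-\Phi}$ and $\Phi e^{-\Phi}$ are bounded, $\bar H(y)$ is trace class and $K(y),F(y)$ are bounded. Gaussian integration by parts gives

$$\mathrm E_{\mu^y}[\partial_zf]=\mathrm E_{\mu^y}[f s_z] \tag{1}$$

for smooth cylindrical $f$ with bounded gradient. When $\Phi$ has suitably integrable second derivatives, the same formula yields

$$F=I+\mathrm E_{\mu^y}\nabla^2\Phi=I+\bar H-\mathrm E_{\mu^y}\sum_k(y-\mathcal G)_k\nabla^2\mathcal G_k . \tag{2}$$

We use (2) only for interpretation.

Taking $f$ affine and centred in (1) gives the Cramér–Rao inequality $\langle\theta,z\rangle^2\le\langle\theta,K\theta\rangle\langle z,Fz\rangle$. For a bounded, positive and boundedly invertible $N$, the choice $z=N^{-1}\theta$ shows that

$$F(y)\preceq N\quad\Longrightarrow\quad K(y)\succeq N^{-1}. \tag{3}$$

### 2.2 Adaptive Dimension-Reduced $\infty$-mMALA

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar H(y)$, and let $\mathcal V_r$ collect $r$ leading orthonormal eigenvectors. Then

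$$D_r=\mathcal V_r^*D\mathcal V_r=(I_r+\Lambda_r)^{-1},\qquad K_r=\mathcal V_r^*K\mathcal V_r .$$

Split $v$ into $v_r=\mathcal V_r^*v$ and its complement $v_\perp$. Once adaptation has stopped, the Langevin version of the algorithm aDR-$\infty$-mMALA of [1] proposes

$$\begin{aligned}
v_r'&=v_r-\rho_1D_r(v_r+\nabla_r\Phi)+\rho_2D_r^{1/2}\xi_r,\\
v_\perp'&=\rho_0v_\perp-\rho_1\gamma_\perp\nabla_\perp\Phi+\rho_2\xi_\perp ,
\end{aligned} \tag{4}$$

and applies the Metropolis–Hastings test. Here $\xi\sim\mu_0$ and $\gamma_\perp\in\{0,1\}$. For a step size $h>0$,

$$\rho_0=\frac{1-h/4}{1+h/4},\qquad\rho_1=1-\rho_0,\qquad\rho_2=\sqrt{1-\rho_0^2}.$$

In practice $\bar H$ is estimated from samples. We study the exact average that this estimate targets.

## 3. Comparison of Covariances

### 3.1 Comparison for Typical Data

Since $\mathbb EF(Y)=I+\mathbb E\bar H(Y)$, the residual term in (2) vanishes on average in each fixed direction. Our main theorem controls it for a single data set, in all directions simultaneously.

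**Theorem 3.1.** *For every $L>1$, with probability at least $1-17\,TLe^{-L}$,*

$$F(Y)\preceq 2I+3L\,\bar H(Y). \tag{5}$$

*On this event $D(Y)\preceq3L\,K(Y)$, and hence $D_r\preceq3L\,K_r$ for every $r$.*

*Proof.* See Appendix A.

**Remark 3.2.** For $L=\log T+2\log\log T$, the failure probability tends to zero as $T\to\infty$, and the factor is $(3+o(1))\log T$. If the noise has standard deviation $\sigma$ before whitening, then $T\propto\sigma^{-2}$, so the factor grows only like $\log(1/\sigma)$. By contrast, the direct estimate $\langle e,Jz\rangle^2\le|e|^2|Jz|^2$ loses a factor of order $m$.

**Remark 3.3.** As $F\succeq0$, inequality (5) places the last term of (2) between $-(I+\bar H)$ and $I+(3L-1)\bar H$. On posterior average, the term that Gauss–Newton discards is therefore controlled by the terms it keeps. No bound on $\nabla^2\mathcal G$ is needed, and the posterior may be multimodal.

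### 3.2 Comparison on Average

Let $\mathrm I(V;Y)=\mathbb E\,\mathrm{KL}(\mu^Y\|\mu_0)$ be the mutual information, also called the expected information gain.

**Theorem 3.4.** *We have*

$$\mathbb EK(Y)\succeq\mathbb ED(Y), \tag{6}$$

$$\mathrm I(V;Y)\le\tfrac12\,\mathbb E\log\det\big(I+\bar H(Y)\big). \tag{7}$$

*Both are equalities when $\mathcal G$ is affine.*

*Proof.* See Appendix B.

**Remark 3.5.** In this setting the inequalities of van Trees and Efroimovich read

$$\mathbb EK\succeq(I+\mathbb EH)^{-1},\qquad \mathrm I(V;Y)\le\tfrac12\log\det(I+\mathbb EH).$$

They follow from (6) and (7) by Jensen's inequality, because $\mathbb E\bar H(Y)=\mathbb EH(V)$. The new bounds are strictly better unless $\bar H(Y)$ is almost surely constant. Section 5.3 shows that the gain in (6) can be arbitrarily large.

## 4. Acceptance Rate of the Adaptive Algorithm

Let $\bar a$ be the mean acceptance probability of proposal (4) when the current state has law $\mu^Y$.

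**Theorem 4.1.** *Let $L>1$. With probability at least $1-(17\,TL+1)e^{-L}$, the following holds for all $r\ge1$, $h>0$ and $\gamma_\perp\in\{0,1\}$:*

$$\bar a\ \ge\ 1-\sqrt{\frac{2h}{\pi}}\left(\sqrt{3Lr}+\sqrt{(2m+4L)\sum_{i>r}\lambda_i}\right). \tag{8}$$

*In particular, if $\sum_{i>r}\lambda_i\le r/m$ and $h\le1/(50Lr)$, then $\bar a\ge1/2$.*

*Proof.* See Appendix C.

**Remark 4.2.** Once the LIS is large enough, the noise level and the nonlinearity affect this step size only through $r$ and $\log T$. The theorem concerns acceptance only. Assumption 2.1 allows well-separated modes, so it cannot imply fast mixing.

## 5. Examples

### 5.1 Quadratic Observations

Take $d$ parameters and $\mathcal G(v)=(cv_i^2/2)_{i\le d}$ with $c=\log d$. Then $H=c^2\operatorname{diag}(v_i^2)$ and $T=dc^2$.

**Proposition 5.1.** *For each $\eta\in(0,2)$, the probability that $D(Y)\preceq(2-\eta)(\log T)K(Y)$ tends to zero as $d\to\infty$.*

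*Proof.* The posterior is a product of symmetric laws. Thus $K$ and $\bar H$ are diagonal, with $\bar H_{ii}=c^2K_{ii}$. Suppose $y_i\le-a<0$. The $i$th negative log-density has second derivative $1-cy_i+\frac32c^2v_i^2\ge ca$. The Brascamp–Lieb variance inequality then gives $K_{ii}\le1/(ca)$, so

$$\frac{K_{ii}}{D_{ii}}=K_{ii}+c^2K_{ii}^2\le\frac1{ca}+\frac1{a^2}. \tag{9}$$

Choose $a^2=(2-\eta/2)\log d$. The right side of (9) is $(1+o(1))/a^2$, and $\log T\sim\log d$. The $Y_i$ are independent, and

$$\mathbb P(Y_i\le-a)\ge\mathbb P(cV_i^2\le2)\,\mathbb P(e_i\le-a-1)=d^{-1+\eta/4-o(1)} .$$

Hence some $Y_i\le-a$ with probability tending to one. ∎

The best factor in Theorem 3.1 thus lies between $(2-o(1))\log T$ and $(3+o(1))\log T$. Letting $a\to\infty$ in (9) also shows that no factor works for all $y$, even for a fixed model.

### 5.2 Oscillatory and Random-Design Observations

There is no comparable bound in the reverse direction. For scalar $v$, take $\mathcal G(v)=(\cos\omega v,\sin\omega v)$. Then $T=\omega^2$ and $D=1/(1+T)$. However, $d\mu^y/d\mu_0\ge e^{-2|y|}$, so $K(y)\ge e^{-2|y|}$. Since $|Y|\le1+|e|$, the ratio $K/D$ is typically of order $T$.

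Theorem 3.1 also does not extend to general likelihoods with $H$ taken to be the Fisher information, an option mentioned in [1]. Let $\omega$ be uniform on $\{\pm1\}^d$ and independent of $(V,e)$, and observe $Y=(\omega,\langle\omega,V\rangle+e)$. The Fisher information is $I_d$, so $T=d$ and $D=I_d/2$. Yet $K=(I_d+\omega\omega^{\mathsf T})^{-1}$ always has the eigenvalue $1/(1+d)$.

### 5.3 A Switched Observation

Take $\mathcal G(v)=(cv_1,\ c\,b(v_1)v_2)$ with $b(x)=\min(1,\max(x,0))$, and let $c\to\infty$. The matrix $\mathbb EH$ is diagonal. The van Trees bound on $\mathbb EK_{22}$ is therefore $(1+c^2\mathbb Eb(V_1)^2)^{-1}$, which tends to zero.

The event $A=\{Y_1<-\sqrt c\}$ has probability tending to $1/2$, and

$$\mathbb E[\bar H_{22}1_A]=c^2\,\mathbb E[b(V_1)^21_A]\le c^2\,\mathbb P(e_1<-\sqrt c)\to0 .$$

Since $D_{22}\ge(1+\bar H_{22})^{-1}$, the lower bound given by (6) is at least $1/2-o(1)$.

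## 6. Conclusion and Discussion

The surrogate covariance of [1] can be far smaller than the posterior covariance. For typical data it exceeds the posterior covariance by at most a logarithmic factor, and on average over the data it does not exceed it at all. This gives a one-sided justification for the simplification of DILI proposed in [1], valid for any forward map with a square-integrable derivative.

Our probabilities refer to data generated by the model. They do not cover an arbitrary fixed truth, such as the one used in the elliptic experiment of [1], and Section 5.1 shows that some condition on the data is unavoidable. We have not determined the best constant between $2$ and $3$. It would also be useful to know how many posterior samples an estimate of $\bar H$ needs in order to inherit (5).

# Appendix: Proofs

We use two standard Gaussian identities [18, §1.3]. Let $w\in C_b^\infty(\mathbb R^d;\mathbb R^d)$ and set $\delta w=v\cdot w-\operatorname{div}w$. For smooth $g$ with bounded gradient, under $\mathcal N(0,I_d)$,

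$$\mathbb E[w\cdot\nabla g]=\mathbb E[g\,\delta w],\qquad \mathbb E(\delta w)^2=\mathbb E|w|^2+\mathbb E\operatorname{tr}\big((\nabla w)^2\big). \tag{10}$$

If $w$ depends on $v$ only through $\mathcal G(v)$, then $\nabla w=AJ$ for a $d\times m$ matrix $A$. Cyclicity of the trace gives

$$\operatorname{tr}\big((\nabla w)^2\big)=\operatorname{tr}\big((JA)^2\big)\le|JA|^2 . \tag{11}$$

## Appendix A. Proof of Theorem 3.1

The main step bounds the score along a direction that may depend arbitrarily on the data.

**Lemma A.1.** *Let $Z$ be a Borel map from $\mathbb R^m$ into the span of finitely many coordinate vectors, with $|Z|\le1$. For $L>1$ put*

$$\varepsilon=e^{1-L},\qquad\zeta^2=\mathbb E|Z(Y)|^2,\qquad\kappa^2=\mathbb E|J(V)Z(Y)|^2+\varepsilon T .$$

*Then*

$$\big(\mathbb E\,s_{Z(Y)}(V,Y)^2\big)^{1/2}\le(\zeta^2+L\kappa^2)^{1/2}+(L\kappa^2/2)^{1/2}. \tag{12}$$

The idea is to smooth $ZZ^{\mathsf T}$ by the heat flow and to factor the result through its resolvent. The factors can then be differentiated in $y$ at a logarithmic cost. Convex functions like $c^{\mathsf T}(B+\tau)^{-1}c$ below are familiar from matrix Carleson embeddings [16], and $B\log B$ from matrix entropy [17].

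*Proof.* Assume first that $v\in\mathbb R^d$, $\mathcal G\in C_b^\infty$ and $Z\in C_c^\infty$. Fix $f\in C_c^\infty(\mathbb R^d\times\mathbb R^m)$ with $\mathbb Ef(V,Y)^2=1$. By (1), $\mathbb E[fs_Z]=\mathbb E[Z\cdot\nabla_vf]$. Such $f$ are dense in the unit sphere of $L^2$, so it suffices to bound $\mathbb E[Z\cdot\nabla_vf]$ by the right side of (12).

*Step 1: factorization.* Let $W$ be a standard Brownian motion in $\mathbb R^m$, independent of $V$, and let $P_t$ be its semigroup. Set $Y_t=\mathcal G(V)+W_t$ and identify $Y=Y_1$. Define

$$B(t,y)=P_{1-t}(ZZ^{\mathsf T})(y),\qquad c(t,v,y)=P_{1-t}\big(f(v,\cdot)Z\big)(y).$$

Along $(t,V,Y_t)$ these are bounded martingales conditionally on $V$, and $0\preceq B\preceq I$. Cauchy–Schwarz gives $(x\cdot c)^2\le(x^{\mathsf T}Bx)\,P_{1-t}(f^2)$ for all $x\in\mathbb R^d$. Hence $c$ lies in the range of $B$, and $c^{\mathsf T}B^+c\le P_{1-t}(f^2)$, where $B^+$ is the pseudoinverse. As $B(t,y)$ does not depend on $v$, each $\partial_{v_i}c$ lies in that range too.

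For $\tau>0$ put

$$R=(B+\tau I)^{-1},\qquad U=BR=I-\tau R,\qquad g=Rc .$$

Let $u_j$ be the columns of $U$ and $g_j$ the entries of $g$. Write $\partial_k=\partial/\partial y_k$ and $\|X\|^2=\mathbb E\int_0^1|X(t,V,Y_t)|^2dt$. For $b>0$,

$$\int_0^\infty\frac{d\tau}{(b+\tau)^2}=\frac1b,\qquad\int_0^\infty\frac{(\tau+\varepsilon)b^2}{(b+\tau)^3}\,d\tau=\frac{b+\varepsilon}2 .$$

Apply these formulas to the nonzero eigenvalues of $B$, and use $\mathbb E[B(t,Y_t)\mid V]=\mathbb E[ZZ^{\mathsf T}\mid V]$. We obtain

$$\int_0^\infty\|g\|^2d\tau\le1,\qquad\int_0^\infty\|U\|^2d\tau=\zeta^2,\qquad\int_0^\infty(\tau+\varepsilon)\|JUR^{1/2}\|^2d\tau\le\frac{\kappa^2}2. \tag{13}$$

Moreover, $\int_0^\infty BR^2d\tau$ is the orthogonal projection onto the range of $B$. Therefore

$$\int_0^\infty\sum_ju_j\cdot\nabla_vg_j\,d\tau=\int_0^\infty\sum_i(BR^2\partial_{v_i}c)_i\,d\tau=\operatorname{div}_vc=P_{1-t}(Z\cdot\nabla_vf).$$

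Fubini's theorem applies because $\int_0^\infty\operatorname{tr}(BR^2)\,d\tau\le d$ and $\nabla_vc$ is bounded. It follows that

$$\mathbb E[Z\cdot\nabla_vf]=\int_0^\infty M(\tau)\,d\tau,\qquad M(\tau):=\mathbb E\int_0^1\sum_ju_j\cdot\nabla_vg_j\,dt. \tag{14}$$

*Step 2: derivatives of the factors.* We have $\partial_kg=R(\partial_kc-(\partial_kB)Rc)$. By Itô's formula, the drift of $c^{\mathsf T}Rc$ is

$$\sum_k\big(\partial_kc-(\partial_kB)Rc\big)^{\mathsf T}R\,\big(\partial_kc-(\partial_kB)Rc\big)=\sum_k|R^{-1/2}\partial_kg|^2 .$$

The process $c^{\mathsf T}Rc$ is nonnegative. At $t=1$ it equals $f^2|Z|^2/(|Z|^2+\tau)\le f^2/(1+\tau)$. Hence

$$\sum_k\|R^{-1/2}\partial_kg\|^2\le\frac1{1+\tau}. \tag{15}$$

Similarly, the drift of $U$ is $-\tau\sum_kR(\partial_kB)R(\partial_kB)R$. Since $\partial_kU=\tau R(\partial_kB)R$ and $\tau R^2\preceq R$,

$$(\partial_kU)^2\preceq\tau R(\partial_kB)R(\partial_kB)R .$$

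Put $B_0=B(0,Y_0)=\mathbb E[ZZ^{\mathsf T}\mid V]$. At $t=1$ we have $U\succeq ZZ^{\mathsf T}/(1+\tau)$. Consequently,

$$\mathbb E\Big[\int_0^1\sum_k(\partial_kU)^2dt\ \Big|\ V\Big]\preceq B_0(B_0+\tau I)^{-1}-\frac{B_0}{1+\tau}.$$

For $0\le b\le1$,

$$\int_0^\infty\Big(\frac b{b+\tau}-\frac b{1+\tau}\Big)d\tau=b\log\frac1b\le b\log\frac1\varepsilon+\varepsilon\le L(b+\varepsilon).$$

The matrix $H=J^{\mathsf T}J$ is a function of $V$, so we may take the trace of the conditional inequality against it. This gives

$$\int_0^\infty\sum_k\|J\partial_kU\|^2d\tau\le L\,\mathbb E\operatorname{tr}\big(H(B_0+\varepsilon I)\big)=L\kappa^2. \tag{16}$$

*Step 3: integration by parts at fixed noise.* Fix $\tau$, $t$ and $W_t$, and set

$$\hat u_j(v)=u_j(t,\mathcal G(v)+W_t),\qquad\hat g_j(v)=g_j(t,v,\mathcal G(v)+W_t).$$

The chain rule gives

$$\sum_ju_j\cdot\nabla_vg_j=\sum_j\hat u_j\cdot\nabla\hat g_j-\sum_{j,k}(JU)_{kj}\,\partial_kg_j .$$

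By (10), the first sum on the right has expectation $\mathbb E\sum_j\hat g_j\,\delta\hat u_j$. By (10) and (11),

$$\mathbb E\sum_j(\delta\hat u_j)^2\le\mathbb E|U|^2+\mathbb E\sum_k|J\partial_kU|^2 .$$

In the second sum, insert $R^{1/2}R^{-1/2}$ between $JU$ and $\partial_kg$. Integrating in $t$ and applying Cauchy–Schwarz and (15), we get

$$M(\tau)\le\|g\|\Big(\|U\|^2+\sum_k\|J\partial_kU\|^2\Big)^{1/2}+\frac{\|JUR^{1/2}\|}{\sqrt{1+\tau}} .$$

Now integrate in $\tau$ and use Cauchy–Schwarz again. By (13) and (16), the first term contributes at most $(\zeta^2+L\kappa^2)^{1/2}$. By (13), the second contributes at most $(L\kappa^2/2)^{1/2}$, because

$$\int_0^\infty\frac{d\tau}{(1+\tau)(\tau+\varepsilon)}=\frac{\log(1/\varepsilon)}{1-\varepsilon}\le1+\log\frac1\varepsilon=L .$$

With (14), this proves (12) in the smooth case.

*Step 4: approximation.* Keep $Z\in C_c^\infty$, and choose smooth cylindrical maps $\mathcal G_n\to\mathcal G$ in $W^{1,2}$. Then $Z_n:=Z(\mathcal G_n(V)+e)\to Z(Y)$ boundedly and in probability. Also $(1+|e|)|J_n-J|\to0$ in $L^2$, by the independence of $e$ and $V$. By dominated convergence, $J_nZ_n$ and $\langle Z_n,V\rangle-\langle e,J_nZ_n\rangle$ converge in $L^2$ to $JZ$ and $s_Z$. Thus (12) holds for $\mathcal G$.

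Finally, a Borel map $Z$ with $|Z|\le1$ is a Lebesgue-a.e. limit of $C_c^\infty$ maps with the same bound. Since $Y$ has a density, dominated convergence completes the proof. ∎

*Proof of Theorem 3.1.* Let $z_1,z_2,\dots$ be finitely supported unit vectors that are dense in the unit sphere of $\mathbb X$. Let $A_n$ be the set of $y$ such that

$$\langle z_i,F(y)z_i\rangle>2+3L\langle z_i,\bar H(y)z_i\rangle\quad\text{for some }i\le n .$$

On $A_n$ let $Z(y)$ be the first such $z_i$, and put $Z=0$ elsewhere. Write $p=\mathbb P(Y\in A_n)=\zeta^2$ and $\chi^2=\mathbb E|JZ|^2=\mathbb E\langle Z,\bar H(Y)Z\rangle<\infty$. Lemma A.1 and the inequality $(a+b)^2\le\frac32a^2+3b^2$ give

$$2p+3L\chi^2\le\mathbb Es_Z^2\le\tfrac32p+3L(\chi^2+\varepsilon T).$$

Therefore $p\le6L\varepsilon T\le17\,TLe^{-L}$. The sets $A_n$ increase to the set where (5) fails, which proves the probability bound.

When (5) holds, $F\preceq3L(I+\bar H)$, and (3) yields $D\preceq3LK$. Compressing by $\mathcal V_r$ gives $D_r\preceq3LK_r$. ∎

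## Appendix B. Proof of Theorem 3.4

*Proof of (6).* We follow the weighted van Trees method [10]. The new ingredient is the choice of weight, whose derivative can be absorbed without loss.

Assume first that $v\in\mathbb R^d$ and $\mathcal G\in C_b^\infty$. Take $\theta\in\mathbb R^d$, $Z\in C_c^\infty(\mathbb R^m;\mathbb R^d)$ and $b\in C_c^\infty(\mathbb R^m)$. Define

$$w(v)=\mathbb E\,Z(\mathcal G(v)+e),\qquad S=\delta w(V)-\langle e,J(V)w(V)\rangle,\qquad f=\langle\theta,V\rangle-b(Y).$$

Integration by parts in $V$ and in $e$ gives

$$\mathbb E[f\,\delta w]=\mathbb E\langle\theta,w\rangle-\mathbb E\langle\nabla b,Jw\rangle,\qquad\mathbb E[f\langle e,Jw\rangle]=-\mathbb E\langle\nabla b,Jw\rangle .$$

Thus $\mathbb E[fS]=\mathbb E\langle\theta,Z(Y)\rangle$.

Next, $\nabla w=AJ$ with $A=\mathbb E[Z(Y)e^{\mathsf T}\mid V]$. The two terms of $S$ are orthogonal, so (10) and (11) give

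$$\mathbb ES^2\le\mathbb E\big[|w|^2+|JA|^2+|Jw|^2\big].$$

Conditionally on $V$, the vector $Jw$ and the columns of $JA$ are the coefficients of $JZ(Y)$ on the orthonormal system $1,e_1,\dots,e_m$. Bessel's inequality gives $|Jw|^2+|JA|^2\le\mathbb E[|JZ|^2\mid V]$. Also $|w|^2\le\mathbb E[|Z|^2\mid V]$. By Cauchy–Schwarz,

$$\big(\mathbb E\langle\theta,Z(Y)\rangle\big)^2\le\mathbb E\big(\langle\theta,V\rangle-b(Y)\big)^2\cdot\mathbb E\big[|Z(Y)|^2+|J(V)Z(Y)|^2\big]. \tag{17}$$

As in Step 4 of Appendix A, (17) extends to all $\mathcal G\in W^{1,2}$. By density and dominated convergence, it then extends to all $\theta\in\mathbb X$, all square-integrable $b(Y)$ and all bounded Borel maps $Z:\mathbb R^m\to\mathbb X$.

Choose $Z=D(Y)\theta$ and $b=\mathbb E[\langle\theta,V\rangle\mid Y]$. The last factor in (17) is then $\mathbb E\langle Z,(I+\bar H)Z\rangle=\mathbb E\langle\theta,D\theta\rangle$. Hence $\mathbb E\langle\theta,D\theta\rangle\le\mathbb E\langle\theta,K\theta\rangle$. ∎

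*Proof of (7).* Let $\Pi$ project onto the first $n$ coordinates. For $t>0$ set $X_t=\sqrt t\,\Pi V+\xi$, where $\xi\sim\mathcal N(0,I_n)$ is independent of $(V,e)$.

Given $X_t$, the law of $V$ is Gaussian with covariance $(I+t\Pi)^{-1}$, and it has a bounded density with respect to $\mu_0$. Assumption 2.1 therefore holds for this law after whitening. We apply (6) conditionally on $X_t$, and then Jensen's inequality for the operator inverse conditionally on $Y$:

$$\mathbb E\,\mathrm{Cov}(V\mid Y,X_t)\succeq\mathbb E\big(I+t\Pi+\mathbb E[H\mid Y,X_t]\big)^{-1}\succeq\mathbb E\big(I+t\Pi+\bar H(Y)\big)^{-1}.$$

For a square-integrable vector $Q$ independent of $\xi$, the I-MMSE identity [19] states that

$$\mathrm I(Q;\sqrt\tau Q+\xi)=\frac12\int_0^\tau\mathbb E\operatorname{tr}\mathrm{Cov}(Q\mid\sqrt tQ+\xi)\,dt .$$

Applied conditionally on $Y$, it gives

$$\begin{aligned}
\mathrm I(\Pi V;X_\tau\mid Y)&\ge\frac12\,\mathbb E\int_0^\tau\operatorname{tr}\big(\Pi(I+t\Pi+\bar H)^{-1}\big)dt\\
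&=\frac12\,\mathbb E\big[\log\det(I+\tau\Pi+\bar H)-\log\det(I+\bar H)\big]\\
&\ge\frac n2\log(1+\tau)-\frac12\,\mathbb E\log\det(I+\bar H).
\end{aligned}$$

The variables $X_\tau$ and $Y$ are independent given $\Pi V$, and $\mathrm I(\Pi V;X_\tau)=\frac n2\log(1+\tau)$. The chain rule yields

$$\mathrm I(X_\tau;Y)=\mathrm I(\Pi V;X_\tau)-\mathrm I(\Pi V;X_\tau\mid Y)\le\tfrac12\,\mathbb E\log\det(I+\bar H).$$

As $\tau\to\infty$, $X_\tau/\sqrt\tau\to\Pi V$. Lower semicontinuity of mutual information gives the same bound for $\mathrm I(\Pi V;Y)$. Letting $\Pi$ increase to the identity proves (7).

For affine $\mathcal G$ the posterior is Gaussian with constant covariance $D$, so (6) and (7) are equalities. ∎

## Appendix C. Proof of Theorem 4.1

Fix $y$, and let $\nu$ be the joint law of $(v,v')$ under $v\sim\mu^y$ and proposal (4). Let $\nu^{\mathsf T}$ be the law of $(v',v)$. The Metropolis–Hastings rule [20] accepts the mass $\nu\wedge\nu^{\mathsf T}$, so $1-\bar a=d_{\rm TV}(\nu,\nu^{\mathsf T})$. Put

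$$N(v)^2=|D_r^{1/2}(v_r+\nabla_r\Phi)|^2+|\nabla_\perp\Phi|^2 .$$

Let $\nu_0$ be the corresponding joint law for the proposal without drift,

$$v_r'=v_r+\rho_2D_r^{1/2}\xi_r,\qquad v_\perp'=\rho_0v_\perp+\rho_2\xi_\perp .$$

Shifting a Gaussian measure by a vector of Cameron–Martin norm $x$ moves it by at most $x/\sqrt{2\pi}$ in total variation. Since $\rho_1/\rho_2=\sqrt h/2$,

$$2\,d_{\rm TV}(\nu,\nu_0)\le\sqrt{h/(2\pi)}\ \mathrm E_{\mu^y}N. \tag{18}$$

Let $\mathfrak m$ be the product of Lebesgue measure in $v_r$ and the prior in $v_\perp$. The proposal without drift is reversible for $\mathfrak m$. With $p=d\mu^y/d\mathfrak m\propto e^{-|v_r|^2/2-\Phi}$, it follows that

$$d_{\rm TV}(\nu_0,\nu_0^{\mathsf T})=\frac12\int\mathrm E_\xi|p(v')-p(v)|\,\mathfrak m(dv).$$

We bound this by the rotation argument of Maurey and Pisier [21]. Set $\alpha=2\arctan(\sqrt h/2)$, so that $\rho_0=\cos\alpha$ and $\rho_2=\sin\alpha\le\alpha\le\sqrt h$. Join $v$ to $v'$ by the path

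$$v(t)=\Big(v_r+\frac{t\rho_2}\alpha D_r^{1/2}\xi_r,\ \ v_\perp\cos t+\xi_\perp\sin t\Big),\qquad0\le t\le\alpha .$$

For each $t$, the map from $(v,\xi)$ to $v(t)$ and $(\xi_r,\,-v_\perp\sin t+\xi_\perp\cos t)$ preserves $\mathfrak m\otimes\mu_0$. Integrating out the second, Gaussian, variable gives

$$\int\mathrm E_\xi\Big|\frac d{dt}p(v(t))\Big|\,d\mathfrak m\le\sqrt{2/\pi}\ \mathrm E_{\mu^y}N .$$

Therefore

$$d_{\rm TV}(\nu_0,\nu_0^{\mathsf T})\le\sqrt{h/(2\pi)}\ \mathrm E_{\mu^y}N. \tag{19}$$

This computation is valid for smooth $\mathcal G$, and (19) extends to $W^{1,2}$ by approximation with $\mathcal V_r$ and $D_r$ held fixed. The triangle inequality with (18) and (19) gives

$$1-\bar a\le\sqrt{2h/\pi}\ \mathrm E_{\mu^y}N. \tag{20}$$

On the event (5),

$$\mathrm E_{\mu^y}|D_r^{1/2}(v_r+\nabla_r\Phi)|^2=\operatorname{tr}(D_r\mathcal V_r^*F\mathcal V_r)\le\sum_{i\le r}\frac{2+3L\lambda_i}{1+\lambda_i}\le3Lr .$$

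For the complement, Cauchy–Schwarz gives

$$\big(\mathrm E_{\mu^y}|\nabla_\perp\Phi|\big)^2\le\mathrm E_{\mu^y}|y-\mathcal G|^2\cdot\sum_{i>r}\lambda_i .$$

At $y=Y$ the first factor equals $\mathbb E[|e|^2\mid Y]$. Since $\mathbb E\exp(|e|^2/4)=2^{m/2}$, the inequalities of Jensen and Markov show that it exceeds $2m+4L$ with probability at most $e^{-L}$. Substituting both estimates into (20) proves (8).

Finally, if $\sum_{i>r}\lambda_i\le r/m$, the bracket in (8) is at most $(\sqrt3+\sqrt6)\sqrt{Lr}$. For $h\le1/(50Lr)$ this gives $\bar a\ge1/2$. ∎
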